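# Exact Complexity for Every Finite ε-Machine: The Band Spectrum of Intrinsic Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known spectral formulae for complexity measures reduce to finite linear algebra when a process's ε-machine has finitely many mixed states. That condition can fail with only two causal states, and we remove it. For every finite ε-machine (a finite, irreducible, unifilar hidden Markov model with distinct states), the mixed-state dynamic decomposes exactly into finitely many continuous families of finite matrices. Its eigenvalues broaden into bands. This gives explicit integral formulae for the finite-length entropy rates, the state uncertainty, the excess entropy, and the transient, synchronization, and bound informations. The bands are flat exactly when there are finitely many mixed states. Otherwise, no single finite matrix reproduces the entropy convergence after every observed history. Unless the process is finite-order Markov, the entropy-rate error and the state uncertainty each decay as $L^\kappa\rho^L$ up to constant factors, with explicit $\rho$ and $\kappa$. The exponents that occur are exactly $-\tfrac12,0,\tfrac12,1,\dots$.

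---

A model of a hidden process should tell us how that process is organized. In computational mechanics the model is the ε-machine, the minimal optimal predictor, and organization is measured in information. The entropy rate $h_\mu$ and the stored information $C_\mu$ can be read directly from the machine. Other basic quantities cannot [2, 3]:

- the finite-length entropy rate $h_\mu(L)=H[X_{L-1}\mid X_{0:L-1}]$;
- the excess entropy $\mathbf E=\sum_{L\ge1}[h_\mu(L)-h_\mu]$, which is the information shared by past and future;
- the transient information $\mathbf T=\sum_{L\ge1}L[h_\mu(L)-h_\mu]$;
- the uncertainty $\mathcal H(L)=H[S_L\mid X_{0:L}]$ in the hidden state, and its total, the synchronization information $\mathbf S=\sum_{L\ge0}\mathcal H(L)$;
- the bound information $b_\mu=I[X_0;X_{1:\infty}\mid X_{-\infty:0}]$.

Crutchfield, Ellison, and Riechers [1] set out to express such measures exactly in terms of the ε-machine. They did so through the spectrum of $W$, the dynamic on an observer's beliefs, or *mixed states*. Riechers and Crutchfield later developed the method in detail [4]. It gives finite expressions when the mixed states are finite in number.

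Often they are not. A single word that loops at two causal states with unequal probabilities produces infinitely many. The alternative formula for $\mathbf E$ [5] needs the time-reversed ε-machine, which can also be infinite [6]. One is then left to truncate, to sample [7], or to use the special structure of an example.

Here we give exact formulae for all finite ε-machines. They use finite matrices written down directly from the transition probabilities, and no mixed state is ever constructed. We then determine when the finite theory suffices and find the convergence law that holds in general.

Throughout, a *finite ε-machine* has $n$ states and labeled transition matrices $T^{(x)}$ over a finite alphabet. The sum $T=\sum_xT^{(x)}$ is stochastic and irreducible, with stationary distribution $\pi$. Each row of each $T^{(x)}$ has at most one nonzero entry (*unifilarity*), and different states give different distributions over futures. The probabilities are arbitrary real numbers. We write $p_s(w)$ for the probability of the word $w$ from state $s$. When it is positive, $s\cdot w$ denotes the state reached. Logarithms are natural.

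The mixed states are the normalizations of the nonzero vectors $\pi T^{(w)}$. An *observable* is a function $f$ on the simplex of state distributions. We extend it to nonnegative row vectors by $f(cy)=cf(y)$ for $c\geq 0$. Its expected value after $L$ measurements, starting from the belief $\eta$, is
$$(W^Lf)(\eta)=\sum_{|w|=L}f\big(\eta T^{(w)}\big).\tag{1}$$

To decompose $W$, let $k\le n$ copies of the machine read the same word, and weight copy $j$ by a complex power of its probability. The powers are
$$\mathbf t=(t_1,\dots,t_k),\qquad t_j=\tfrac1k+i\omega_j,\qquad \omega_1+\dots+\omega_k=0,$$
with real $\omega_j$ and measure $d\mathbf t=d\omega_1\cdots d\omega_{k-1}/(2\pi)^{k-1}$. For $k=1$ there is no integration. Define
$$M_{\mathbf t}=\sum_x\big(T^{(x)}\big)^{\circ t_1}\otimes\cdots\otimes\big(T^{(x)}\big)^{\circ t_k},$$
where $\circ$ denotes the entrywise power and $0^t=0$. This matrix is indexed by tuples of states $\mathbf s=(s_1,\dots,s_k)$.

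Let $\langle\eta_{\mathbf t}|$ have entry $\prod_j\eta_{s_j}^{t_j}$ when the $s_j$ are pairwise distinct, and entry $0$ otherwise. With $e_s$ the unit vector at $s$, define
$$\Delta_{\mathbf s}f(y_1,\dots,y_k)=\sum_{B\subseteq\{1,\dots,k\}}(-1)^{k-|B|}f\Big(\sum_{j\in B}y_je_{s_j}\Big),$$
and let the ket $|f_{\mathbf t}\rangle$ have entries
$$f_{\mathbf t}(\mathbf s)=\int_{(0,\infty)^{k-1}}\Delta_{\mathbf s}f(y_1,\dots,y_{k-1},1)\prod_{j<k}y_j^{-t_j-1}\,dy_j.\tag{2}$$

**Theorem 1 (Band decomposition).** *For every finite ε-machine, every observable $f$ that is Hölder continuous with exponent greater than $1-1/n$, every belief $\eta$, and every $L\ge0$,*
$$(W^Lf)(\eta)=\sum_{k=1}^n\frac1{k!}\int\langle\eta_{\mathbf t}|M_{\mathbf t}^L|f_{\mathbf t}\rangle\,d\mathbf t.\tag{3}$$
*An integral that is not absolutely convergent is taken with the cutoff $e^{-\delta|\omega|^2}$, $\delta\downarrow0$.*

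The finite spectral decomposition of Ref. [1] now applies to $M_{\mathbf t}^L$ at each $\mathbf t$. As $\mathbf t$ varies, the eigenvalues sweep out what we call *bands*.

For entropies, the kets can be evaluated and no cutoff is needed. Let $Q_{\mathbf t}$ be $M_{\mathbf t}$ with the constant tuples $(s,\dots,s)$ deleted, and restrict bras and kets accordingly. Put
$$d_{\mathbf t}(\mathbf s)=1-\sum_x\prod_jp_{s_j}(x)^{t_j},$$
$$[\![F]\!]=\sum_{k=2}^n\frac{(-1)^k}{k!}\int K(\mathbf t)F(\mathbf t)\,d\mathbf t,\qquad K(\mathbf t)=\prod_{j=1}^k\frac{\Gamma(1-t_j)}{t_j}.$$
The kernel $K$ is the same for all machines.

**Theorem 2 (Exact complexity).** *For every finite ε-machine, $Q_{\mathbf t}$ has spectral radius less than one, and*
$$\begin{aligned}
h_\mu(L)&=h_\mu+[\![\langle\pi_{\mathbf t}|Q_{\mathbf t}^{L-1}|d_{\mathbf t}\rangle]\!],\\
\mathcal H(L)&=[\![\langle\pi_{\mathbf t}|Q_{\mathbf t}^{L}|\mathbf 1\rangle]\!],\\
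\mathbf E&=[\![\langle\pi_{\mathbf t}|(I-Q_{\mathbf t})^{-1}|d_{\mathbf t}\rangle]\!],\\
\mathbf T&=[\![\langle\pi_{\mathbf t}|(I-Q_{\mathbf t})^{-2}|d_{\mathbf t}\rangle]\!],\\
\mathbf S&=[\![\langle\pi_{\mathbf t}|(I-Q_{\mathbf t})^{-1}|\mathbf 1\rangle]\!],\\
b_\mu&=\textstyle\sum_s\pi_s[\![\langle(e_sT)_{\mathbf t}|(I-Q_{\mathbf t})^{-1}|d_{\mathbf t}\rangle]\!].
\end{aligned}\tag{4}$$
*All the integrals converge absolutely.*

*Moreover, for fixed $n$ and $0<\delta<\frac12$, a single quadrature rule with $O(\ln^{2n-2}(1/\delta))$ nodes evaluates the formula for $\mathbf E$ to within $\delta$ for all $n$-state ε-machines.*

Thus the number of matrix inversions needed for $\mathbf E$ does not depend on how slowly an observer synchronizes. For two states, each measure requires one integral:
$$[\![F]\!]=\int_{-\infty}^\infty\frac{F(\frac12+i\omega,\frac12-i\omega)}{(1+4\omega^2)\cosh\pi\omega}\,d\omega.\tag{5}$$

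Several ingredients have precedents. Products of fractional powers of likelihoods form the Hellinger transform of a statistical experiment [10]. The kernel in Eq. (5) appears in Fuglede and Topsøe's representation of the Jensen–Shannon divergence [11]. Ordinary tensor powers give Rényi entropies of integer order [12], and the matrix $M_{(1/2,1/2)}$ governs the overlaps in quantum models of ε-machines [13].

When is a finite sum of modes enough?

**Theorem 3 (Flat bands).** *For a finite ε-machine the following are equivalent.*

*(a) There are finitely many mixed states.*

*(b) Whenever $s\cdot u=s$ and $s'\cdot u=s'$ for a word $u$, we have $p_s(u)=p_{s'}(u)$.*

*(c) For each $k$, the characteristic polynomial of $M_{\mathbf t}$ does not depend on $\mathbf t$.*

*(d) The sequences $L\mapsto H[X_L\mid X_{0:L},\,X_{-|w|:0}=w]$, one for each allowed history $w$, satisfy a common linear recurrence with constant coefficients.*

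Condition (b) is the twins property of weighted automata, and its link with (a) is familiar from determinization [14, 15]. The substance of the theorem is that (d) implies (a). Any representation of these sequences by powers of one finite matrix, whatever its origin, forces the mixed states to be finite. On a fixed transition graph, (b) is a system of polynomial equations. It therefore holds either for all probabilities or only on a null set.

Bands also change the form of convergence. Travers and Crutchfield proved exponential upper bounds for every finite ε-machine [8]. Berlinkov computed synchronization and prediction rate constants from pairs of states [9]. Using pairs, we determine $\mathcal H(L)$ and $h_\mu(L)-h_\mu$ up to constant factors.

The *pair graph* has vertices $(s,s')$ with $s\neq s'$. It has an edge labeled $x$ to $(s\cdot x,s'\cdot x)$ whenever these two states are defined and different. A *component* is a strongly connected component that contains an edge. For real $t$, let $\lambda_C(t)$ be the Perron root of the block of $Q_{(t,1-t)}$ on the component $C$.

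A *chain* $\mathbf c$ is a sequence of distinct components, each reachable from the one before. Set
$$\rho_{\mathbf c}=\min_{0\le t\le1}\ \max_{C\in\mathbf c}\lambda_C(t).$$
Swapping the two states maps chains to chains and $t$ to $1-t$. So we keep only chains with a minimizer $t_*\le\frac12$, and fix one such minimizer for each.

Call $C\in\mathbf c$ *active* if $\lambda_C(t_*)=\rho_{\mathbf c}$, and call $\lambda'_C(t_*)$ its slope. Let $m_0$ and $m_1$ count the active components with zero and nonzero slope. Define $\theta$ by the first case that applies:

- $\theta=1$ if $t_*>0$ and active slopes of both signs occur, or if $t_*=0$ and some active slope is positive;
- $\theta=\frac12$ if some active $\lambda_C$ has zero slope and is not constant;
- $\theta=0$ otherwise.

If $t_*>0$, put $\nu=-1$. If $t_*=0$, put $\nu=\nu_{ss'}$ for any $(s,s')$ in the chain's last component. When treating $\mathcal H(L)$, set $\nu_{ss'}=1$. When treating $h_\mu(L)$, set $\nu_{ss'}=1$ if $s'$ can emit a word that $s$ cannot, and $\nu_{ss'}=0$ otherwise. Finally,
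$$\kappa_{\mathbf c}=m_0-1+\theta\,(m_1+\nu).\tag{6}$$
We write $\asymp$ when a ratio is bounded between positive constants.

**Theorem 4 (Convergence law).** *Suppose a finite ε-machine generates a process that is not finite-order Markov. Then each of $\mathcal H(L)$ and $h_\mu(L)-h_\mu$ is*
$$\asymp L^\kappa\rho^L\qquad(L\to\infty),$$
*where $(\rho,\kappa)$ is the lexicographically largest $(\rho_{\mathbf c},\kappa_{\mathbf c})$ for that quantity. The rate $\rho\in(0,1)$ is common to both. The exponents that occur are exactly $\kappa=-\frac12,0,\frac12,1,\dots$.*

*If the pair graph is strongly connected and there are infinitely many mixed states, then $\kappa=-\frac12$ and $\rho$ is the spectral radius of $Q_{(1/2,1/2)}$.*

The exponent $-\frac12$ is the analogue of the Bahadur–Rao correction [16]. A finite matrix produces only nonnegative integer exponents, through its Jordan blocks. So when the exponent of $h_\mu(L)-h_\mu$ is not an integer, even the single stationary sequence $h_\mu(L)$ has no finite spectral decomposition.

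The results have three limits. The matrices $M_{\mathbf t}$ have size up to $n^n$. Theorem 3(d) concerns all histories together, and we do not claim its analogue for the stationary sequence alone. And processes with infinitely many recurrent causal states are not covered. For finite ε-machines, however, the measures listed at the outset now have exact expressions with no further hypothesis, which was the aim of Ref. [1].

# Supplementary Materials

Sections A–D prove the four theorems. Sections E and F work out examples, and the last of these realizes every exponent in Theorem 4. In estimates, $C$ and $c'$ denote positive constants that may change from line to line.

## A. Band Decomposition: Proof of Theorem 1

Let $\alpha\in(1-1/n,1]$ be a Hölder exponent for $f$. The homogeneous extension satisfies
$$|f(y)-f(y')|\le C\|y-y'\|_1^\alpha\max(\|y\|_1,\|y'\|_1)^{1-\alpha}.$$
In the sum defining $\Delta_{\mathbf s}f$, pair the sets $B$ that differ only in the index of the smallest $y_j$. This gives $|\Delta_{\mathbf s}f(y)|\le Cy_{\min}^\alpha y_{\max}^{1-\alpha}$. Since $\prod_jy_j^{1/k}\ge y_{\min}^{1-1/k}y_{\max}^{1/k}$,
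$$\Big|\Delta_{\mathbf s}f(y)\prod_jy_j^{-1/k}\Big|\le C\Big(\frac{y_{\min}}{y_{\max}}\Big)^{\alpha-1+1/k}.$$

The exponent on the right is positive. With $y=(e^{x_1},\dots,e^{x_{k-1}},1)$, the function inside the absolute value is therefore continuous and exponentially decaying in $x$. Equation (2) is its Fourier transform. Fourier inversion with a Gaussian cutoff holds at every point, and homogeneity then gives
$$\Delta_{\mathbf s}f(y)=\int f_{\mathbf t}(\mathbf s)\prod_{j=1}^ky_j^{t_j}\,d\mathbf t\qquad\text{for all }y\in(0,\infty)^k.\tag{A1}$$

Fix a word $w$. By unifilarity, $\eta T^{(w)}=\sum_s\eta_sp_s(w)\,e_{s\cdot w}$, summed over the states with $\eta_sp_s(w)>0$. Möbius inversion over subsets of these states gives
$$f(\eta T^{(w)})=\sum_{k=1}^n\frac1{k!}\sum_{\mathbf s}\Delta_{\mathbf s\cdot w}f\big(\eta_{s_1}p_{s_1}(w),\dots,\eta_{s_k}p_{s_k}(w)\big).$$
Here $\mathbf s$ runs over $k$-tuples of distinct such states, while $\mathbf s\cdot w$ may have repeated entries. Unifilarity also gives
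$$(M_{\mathbf t}^L)_{\mathbf s,\mathbf s'}=\sum_{|w|=L,\ \mathbf s\cdot w=\mathbf s'}\ \prod_jp_{s_j}(w)^{t_j}.\tag{A2}$$
Insert (A1) and sum over the finitely many words of length $L$. By (1) and (A2), the result is (3). ∎

## B. Entropy Kets: Proof of Theorem 2

**The kernel.** Let $\phi(Y)=Y\ln Y$. Then
$$\phi(Y)=\int_0^\infty\big[e^{-uY}-1+Y(1-e^{-u})\big]\frac{du}{u^2},$$
because both sides vanish at $Y=0,1$ and have second derivative $1/Y$.

Take $f(y)=\phi(\sum_sc_sy_s)$ with $c_s\ge0$. For $k\ge2$, the operation $\Delta_{\mathbf s}$ annihilates affine functions, so
$$\Delta_{\mathbf s}f(y)=(-1)^k\int_0^\infty\prod_{j=1}^k\big(1-e^{-uc_{s_j}y_j}\big)\frac{du}{u^2}.$$
Substitute $v_j=uy_j$ for $j<k$ and $v_k=u$ in (2). The integral factorizes, and each factor converges absolutely. Using
$$\int_0^\infty(1-e^{-cv})v^{-t-1}dv=c^t\,\frac{\Gamma(1-t)}t\qquad(0<\operatorname{Re}t<1),$$
we obtain
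$$f_{\mathbf t}(\mathbf s)=(-1)^kK(\mathbf t)\prod_jc_{s_j}^{t_j}.\tag{B1}$$

**The two observables.** The state entropy and the next-symbol entropy have homogeneous extensions
$$\phi\Big(\sum_sy_s\Big)-\sum_s\phi(y_s)\qquad\text{and}\qquad\phi\Big(\sum_sy_s\Big)-\sum_x\phi\Big(\sum_sy_sp_s(x)\Big).$$
Both are Hölder on the simplex with every exponent below one. By (B1) and linearity, their kets for $k\ge2$ are $(-1)^kK(\mathbf t)$ times, respectively, the indicator of nonconstant tuples and $|d_{\mathbf t}\rangle$.

Both kets vanish on constant tuples, and a constant tuple leads only to constant tuples. Hence $M_{\mathbf t}$ may be replaced by $Q_{\mathbf t}$ in (3). The $k=1$ term is zero for the state entropy. For the next-symbol entropy it is $H[X_L\mid S_L]$, which equals $h_\mu$ when $\eta=\pi$. This proves the first two formulae in (4).

**Summation over $L$.** Let $\mathbf t$ be any complex vector with $\sum_jt_j=1$ and all $\operatorname{Re}t_j>0$. The weighted arithmetic–geometric mean inequality gives
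$$\sum_{|w|=L}\prod_jp_{s_j}(w)^{\operatorname{Re}t_j}\le1.\tag{B2}$$
Choose $N$ so that different states give different distributions on words of length $N$. For $L=N$ and nonconstant $\mathbf s$, the inequality is strict.

By (A2), $Q_{\mathbf t}^N$ thus has absolute row sums below one, with a bound depending only on $\operatorname{Re}\mathbf t$. Stirling's formula gives $|K(\mathbf t)|\le Ce^{-\sum_j|\omega_j|}$. We may therefore sum geometric series under the integrals. This yields $\mathbf E$, $\mathbf T$, and $\mathbf S$.

**Bound information.** Since $\mathcal H(L)\to0$, the past determines $S_0$. Hence
$$b_\mu=I[X_0;X_{1:\infty}\mid S_0]=I[S_1;X_{1:\infty}\mid S_0].$$
Given $S_0=s$, the state $S_1$ has law $e_sT$. For any initial law $\eta$, the chain rule and unifilarity give
$$I[S_0;X_{0:\infty}]=\sum_{L\ge0}\big(H[X_L\mid X_{0:L}]-H[X_L\mid S_L]\big)=[\![\langle\eta_{\mathbf t}|(I-Q_{\mathbf t})^{-1}|d_{\mathbf t}\rangle]\!].$$
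Taking $\eta=e_sT$ and averaging over $s$ proves the last formula.

**Quadrature.** The function $F(\mathbf t)=\langle\pi_{\mathbf t}|(I-Q_{\mathbf t})^{-1}|d_{\mathbf t}\rangle$ is holomorphic where all $\operatorname{Re}t_j>0$. Since $|d_{\mathbf t}\rangle=(I-M_{\mathbf t})|\mathbf 1\rangle$, its series telescopes:
$$F(\mathbf t)=\lim_{L\to\infty}\langle\pi_{\mathbf t}|(I-M_{\mathbf t}^L)|\mathbf 1\rangle.$$
By (B2), $|F|\le2n^k$ for every machine.

So $KF$ is holomorphic on the tube $|\operatorname{Im}\omega_j|\le1/(2k^2)$, $j<k$, and decays exponentially there with constants depending only on $n$. Shifting contours shows that its Fourier transform also decays exponentially. By Poisson summation, the trapezoidal rule with step $h\le1$ has error $O(e^{-c'/h})$. Discarding nodes outside $[-R,R]^{k-1}$ costs $O(e^{-c'R})$. Take $R$ and $1/h$ proportional to $\ln(1/\delta)$. ∎

## C. Flat Bands: Proof of Theorem 3

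**(b) ⇔ (c).** By (A2),
$$\operatorname{tr}M_{\mathbf t}^L=\sum_{|u|=L}\prod_{j=1}^k\ \sum_{s\cdot u=s}p_s(u)^{t_j}.$$
Under (b) this is independent of $\mathbf t$, since $\sum_jt_j=1$. These traces determine the characteristic polynomial. If (b) fails, some trace for $k=2$ is a positive combination of exponentials $e^{i\omega\xi}$ with at least one $\xi\ne0$. It is then not constant.

**(b) ⇒ (a).** Suppose $w$ is allowed from both $s$ and $s'$. Deleting a factor of $w$ along which the pair of states returns to itself does not change $p_s(w)/p_{s'}(w)$. So this ratio is attained by a word of length less than $n^2$. The mixed state is determined by these ratios and by the partial map $s\mapsto s\cdot w$. Both range over finite sets.

**(a) ⇒ (d).** Apply the Cayley–Hamilton theorem to the finite matrix $W$.

**(d) ⇒ (b).** Suppose $u$ violates (b). Replacing $u$ by a power, we may assume that the partial map $s\mapsto s\cdot u$ is idempotent. There are then constants $\gamma_s>0$ such that, for every word $v$ and integer $z\ge1$,
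$$\Pr(u^zv)=A_v(z):=\sum_{s\cdot u=s}\gamma_s\,p_s(v)\,p_s(u)^z.$$
Discard the words with $A_v\equiv0$. The remaining $A_v$ are entire functions, positive on the real axis. Put
$$B_L(z)=\sum_{|v|=L}A_v(z)\ln A_v(z).$$
For integer $z\geq1$, the difference $B_L(z)-B_{L+1}(z)$ is $\Pr(u^z)$ times the sequence in (d) for the history $u^z$. Hence there are constants $c_0,\dots,c_r$ with $c_r=1$ such that
$$\sum_{j=0}^rc_jB_{L+j}(z)=0\tag{C1}$$
for all $L\ge0$ and all integers $z\ge1$. Taking real parts, we may assume the $c_j$ are real.

Hardy's theorem [17] states that a real function built by finitely many arithmetic operations, exponentials, and logarithms is eventually positive, eventually negative, or eventually zero. So (C1) holds for all large real $z$, and by analyticity for all real $z$.

Fix $\zeta\in\mathbb C$. Continue (C1) along a loop based at $z=1$ that winds once around $\zeta$ and around no other zero of the finitely many $A_v$ involved. Each $\ln A_v$ gains $2\pi i\operatorname{ord}_\zeta A_v$. Subtracting (C1) shows that
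$$g_L=\sum_{|v|=L}A_v(1)\operatorname{ord}_\zeta A_v$$
satisfies $\sum_jc_jg_{L+j}=0$ for all $L\geq0$.

Suppose $\zeta$ is not a zero of any $A_v$ with $|v|<r$. Then $g_0=\dots=g_{r-1}=0$, so every $g_L$ vanishes. All terms of $g_L$ are nonnegative, so $\zeta$ is not a zero of any $A_v$ at all.

The zeros of each $A_v$ lie in a vertical strip, because a single exponential dominates as $\operatorname{Re}z\to\pm\infty$. By the preceding paragraph, one strip contains the zeros of all the $A_v$.

For the empty word, $A_\varnothing$ contains at least two different exponentials. By Hadamard's factorization theorem it has a zero $\zeta_0$. But $A_{u^a}(z)=A_\varnothing(z+a)$ vanishes at $\zeta_0-a$ for every integer $a\ge1$. These points leave the strip, a contradiction. ∎

## D. Convergence Law: Proof of Theorem 4

We first reduce both entropies to a sum over paths in the pair graph. We then estimate that sum using random walks.

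### D.1 Reduction to pairs

For $a\ge b>0$ define
$$F_{ss'}(a,b)=F_{s's}(b,a)=b\,[1+\nu_{ss'}\ln(a/b)],$$
and let $F$ vanish if either argument does. Each $F_{ss'}$ is homogeneous and nondecreasing in both arguments.

For a path $\gamma$ that starts at $(r,r')$ and has label $w$, put $a(\gamma)=p_r(w)$ and $b(\gamma)=p_{r'}(w)$. Let
$$U(L)=\sum_{|\gamma|=L}F_{\mathrm{end}(\gamma)}\big(a(\gamma),b(\gamma)\big).$$

**Lemma 1.** *With the respective choices of $\nu_{ss'}$, we have $\mathcal H(L)\asymp U(L)$ and $h_\mu(L+1)-h_\mu\asymp U(L)$.*

*Proof.* For $\mathcal H$, let $P_s$ be the point mass at $s$. For $h_\mu$, let $P_s$ be the law of the next $N$ symbols from $s$. Here $N$ is large enough that the $P_s$ are distinct and that each $\nu_{ss'}=1$ is witnessed by a word of length $N$. Define
$$J(y)=\sum_sy_sD(P_s\|\bar P),\qquad\bar P=\frac{\sum_sy_sP_s}{\sum_sy_s}.$$
Then $\sum_{|w|=L}J(\pi T^{(w)})$ equals $\mathcal H(L)$ in the first case. In the second it equals $\sum_{i=1}^N[h_\mu(L+i)-h_\mu]$, which is $\asymp h_\mu(L+1)-h_\mu$ by monotonicity. We claim that
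$$J(y)\asymp\sum_{s\ne s'}F_{ss'}(y_s,y_{s'}).\tag{D1}$$

For the upper bound, normalize $y$ and let $y_s\ge1/n$ be its largest entry. The term of $s$ is at most $y_s\ln(1/y_s)\le1-y_s$. For $s'\neq s$,
$$D(P_{s'}\|\bar P)\le\ln(1/y_{s'})\le\ln n+\ln(y_s/y_{s'}).$$
If $\nu_{ss'}=0$, we use instead $D(P_{s'}\|\bar P)\le\ln n+D(P_{s'}\|P_s)<\infty$.

For the lower bound, note that $J(y)=\min_R\sum_sy_sD(P_s\|R)$ is nondecreasing in each entry. So it suffices to treat two nonzero entries $y_s=a\ge b=y_{s'}$. Pinsker's inequality gives $D(P_{s'}\|\bar P)\ge c'$. If $\nu_{ss'}=1$, some event has probability $q>0$ under $P_{s'}$ and at most $b/a$ under $\bar P$. Then also $D(P_{s'}\|\bar P)\ge q\ln(a/b)-\ln2$. These two bounds prove (D1).

Finally, $(\pi T^{(w)})_s\asymp\max\{p_r(w):r\cdot w=s\}$. Substitute this in (D1), use the homogeneity and monotonicity of $F$, and sum over $w$. ∎

In particular, the process is finite-order Markov exactly when the pair graph has no cycle.

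### D.2 A random walk estimate

Let $Z(\ell)$ be the sum of a real function over $\ell$ steps of a stationary, irreducible, finite Markov chain. Let $\mu$ be its drift and $\sigma^2$ its asymptotic variance. We use three standard facts.

1. If $\sigma=0$, then $Z(\ell)-\mu\ell$ is bounded. (Its martingale part vanishes.)
2. For $|u|\le2$, $\ \mathbb E\,e^{u(Z(\ell)-\mu\ell)}\le Ce^{C\sigma^2u^2\ell}$. (Use fact 1 if $\sigma=0$. Otherwise expand the logarithm of the tilted Perron root.)
3. If $\sigma>0$, the distribution function of $(Z(\ell)-\mu\ell)/(\sigma\sqrt\ell)$ is uniformly within $C\ell^{-1/2}$ of the standard normal one. This is the Berry–Esseen theorem for Markov chains [18].

Take independent walks $Z_1,\dots,Z_m$ of this kind. For lengths $L_1,\dots,L_m\ge0$, set
$$Y=\sum_iZ_i(L_i),\qquad\bar Y=\sum_i\mu_iL_i,\qquad\tau^2=1+\sum_{\sigma_i>0}L_i.$$

**Lemma 2.** *Uniformly in the lengths and in $y$,*
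$$\Pr(|Y-y|\le1)\le C\tau^{-1}e^{-|y-\bar Y|/\tau}.\tag{D2}$$
*For each $A>0$ there are $R,c'>0$ such that*
$$\Pr(|Y-y|\le R)\ge c'/\tau\qquad\text{whenever }|y-\bar Y|\le A\tau.\tag{D3}$$

*Proof.* For bounded $\tau$, the variable $Y-\bar Y$ is bounded and both claims are immediate. Otherwise consider the longest segment with $\sigma_i>0$. Its length is $\asymp\tau^2$.

For (D2), let $N_1$ be the centered sum over the first half of that segment, and let $N_2=Y-\bar Y-N_1$. By fact 3, each gives mass at most $C/\tau$ to any interval of length 2. By fact 2, $\Pr(|N_i|\ge x)\le Ce^{-2x/\tau}$. By the Markov property, their joint law is at most a constant times the product of their laws. If $|Y-y|\le1$, one of them has modulus at least $(|y-\bar Y|-1)/2$. Combining these bounds gives (D2).

For (D3), let $N_1$ be the centered sum over the whole segment. The remainder $N_2$ is independent of it, and $|N_2|\le A'\tau$ with probability at least $\frac12$ for a fixed $A'$. Fact 3 gives
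$$\Pr(|N_1-x|\le R)\ge(c'R-C)/\tau\qquad\text{for }|x|\le(A+A')\tau,\ R\le\tau.$$
Fix $R$ with $c'R>C$. Then enlarge the window to cover the bounded range $\tau<R$. ∎

For $c>0$ and $\nu\in\{-1,0,1\}$, let
$$g(y)=\begin{cases}(1+cy)^\nu&\text{if }\nu\ge0\text{ and }y>0,\\e^{-c|y|}&\text{otherwise.}\end{cases}$$
Note that $\ln g$ is $c$-Lipschitz. Define $m_0$, $m_1$, and $\theta$ as in the main text, with all walks active. In that definition, read "drift" for "slope", "$\sigma_i>0$" for "not constant", and "$\nu=-1$" for "$t_*>0$".

**Lemma 3.** *Suppose the drifts are not all negative and, if $\nu=-1$, not all positive. Then*
$$V(L):=\sum_{L_1+\dots+L_m=L}\mathbb E\,g(Y)\asymp L^{m_0-1+\theta(m_1+\nu)}.$$

*Proof.* By (D2),
$$\mathbb E\,g(Y)\le C\tau^{-1}\int g(y)\,e^{-|y-\bar Y|/\tau}dy.\tag{D4}$$

*Case $\theta=1$, $\nu\ge0$.* There are $\asymp L^{m-1}$ terms, each $O(L^\nu)$. A positive fraction of them have $\bar Y\ge c'L$. By fact 2, each of those is at least $c'L^\nu$.

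*Case $\theta=1$, $\nu=-1$.* Say $\mu_1>0>\mu_2$, and fix $L_3,\dots,L_m$. As $L_1$ varies, $\bar Y$ is affine with slope $\mu_1-\mu_2$, and $\tau^2$ changes by at most one per step. Let $L_1=\ell_0$ minimize $|\bar Y|$, let $\tau_0$ be the value of $\tau$ there, and put $r=|L_1-\ell_0|$.

Then $|\bar Y|\ge c'r$, and (D4) gives $\mathbb E\,g(Y)\le C\tau^{-1}e^{-c'r/\tau}$. For $r\le\tau_0^2/2$ we have $\tau\asymp\tau_0$. For larger $r$ we have $\tau^2\le3r$. Both ranges sum to $O(1)$, so $V(L)\le CL^{m-2}$.

Conversely, restrict to $L_3,\dots,L_m\le\delta L$ with $\delta$ small. Then $\bar Y$ changes sign at distance $\asymp L$ from both ends of the range of $L_1$. The terms with $r\le\tau_0$ have $\tau\asymp\tau_0$ and $\bar Y=O(\tau)$. By (D3) they sum to at least $c'$. Hence $V(L)\ge c'L^{m-2}$.

In the remaining cases $m_0\ge1$. We may assume that all nonzero drifts are negative, reflecting $Y$ if necessary when $\nu=-1$. Let $\ell$ be the total length of the segments with negative drift, so that $-\bar Y\asymp\ell$.

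*Case $\theta=0$.* The walks with zero drift are bounded. For small $u>0$ we have $g(y)\le Ce^{uy}$, so fact 2 gives $\mathbb E\,g(Y)\le Ce^{-c'\ell}$. Summing gives $O(L^{m_0-1})$. The terms with $\ell=0$ give the matching lower bound.

*Case $\theta=\frac12$.* Say $\mu_1=0<\sigma_1$, and put $\Lambda=\sqrt{1+L}\ge\tau$. Bound the exponential in (D4) by $e^{-(y-\bar Y)/\Lambda}$. For large $L$ this gives
$$\mathbb E\,g(Y)\le C(1+L_1)^{-1/2}\Lambda^{\nu+1}e^{-c'\ell/\Lambda}.$$
The terms with $\ell>L/2$ total less than any power of $L$. For the rest, summing $(1+L_1)^{-1/2}$ over the zero-drift lengths gives $O(L^{m_0-3/2})$. Summing the exponential over the other lengths gives $O(\Lambda^{m_1})$. This is the required upper bound.

For the lower bound, require $L_1\ge L/2$ and require each negative-drift length to be at most $\sqrt L$. There are $\asymp L^{m_0-1+m_1/2}$ such terms. Each has $\tau\asymp\sqrt L$ and $\bar Y=O(\sqrt L)$. Applying (D3) on disjoint windows in $[0,\sqrt L]$ gives $\mathbb E\,g(Y)\ge c'L^{\nu/2}$. ∎

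### D.3 Assembling the chains

Fix a chain $\mathbf c$ with its minimizer $t_*\le\frac12$, and write $\xi=\ln(a/b)$ on edges and paths. On each component $C$, normalize the edge weights $a^{t_*}b^{1-t_*}$ by the Perron root and right Perron vector. This gives an irreducible Markov chain on the edges of $C$. The weight of a path of length $\ell$ in $C$ is $\asymp\lambda_C(t_*)^\ell$ times its stationary probability.

Let $Z_C$ sum $\xi$ along this Markov chain. Then
$$\mathbb E\,e^{uZ_C(\ell)}\asymp\big[\lambda_C(t_*+u)/\lambda_C(t_*)\big]^\ell.$$
So its drift and variance are the first two derivatives of $\ln\lambda_C$ at $t_*$. By fact 1, both vanish exactly when $\lambda_C$ is constant. Because $t_*$ is a minimizer, the active components satisfy the hypothesis of Lemma 3. For them, $V(L)\asymp L^{\kappa_{\mathbf c}}$.

For a path ending at $(s,s')$,
$$\frac{F_{ss'}(a,b)}{a^{t_*}b^{1-t_*}}=\begin{cases}e^{-t_*\xi}(1+\nu_{ss'}\xi),&\xi\ge0,\\e^{-(1-t_*)|\xi|}(1+\nu_{s's}|\xi|),&\xi<0.\end{cases}\tag{D5}$$
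The indicator $\nu_{ss'}$ cannot increase along an edge, since a witness word can be prefixed by the edge's label. In particular it is constant on components. For paths ending in or after the last component of $\mathbf c$, the ratio (D5) is thus at most a constant times $g(\xi)$, for every sufficiently small $c$. For paths ending in that component, it is at least $g(\xi)$ with $c=1$.

*Upper bound.* A long path visits some chain of components and has fewer than $n^2$ edges outside them. Group the paths by the chain and by those edges. Swapped chains contribute equally to $U$, so we may assume $t_*\le\frac12$.

Relative to $\rho_{\mathbf c}^\ell$, the segments of length $\ell$ in an inactive component contribute at most a constant times $(\lambda_C(t_*)/\rho_{\mathbf c})^\ell e^{c\ell\max|\xi|}$, where the maximum is over edges. This decays exponentially when $c$ is small. The group therefore contributes at most
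$$C\rho_{\mathbf c}^L\sum_{\ell=0}^Le^{-c'\ell}V(L-\ell)\le C\rho_{\mathbf c}^LL^{\kappa_{\mathbf c}}.$$

*Lower bound.* Take any segments in the active components with total length $L$. Join them by shortest connecting paths, and continue to the chain's last component. This adds at most $n^4$ edges, and each resulting path arises in boundedly many ways. Hence
$$\sum_{i=0}^{n^4}U(L+i)\ge c'\rho_{\mathbf c}^LV(L).$$
By Lemma 1, $U$ is comparable to a nonincreasing sequence. So $U(L)\ge c'\rho_{\mathbf c}^LL^{\kappa_{\mathbf c}}$.

There are finitely many chains, and the convergence law follows. Taking $t=\frac12$ and applying Theorem 2 shows that $\rho<1$.

Equation (6) gives $2\kappa\in\mathbb Z$. If $\theta<1$, then $m_0\ge1$ and $\kappa\ge-\frac12$. If $\theta=1$, then $m_1+\nu\ge1$ and $\kappa\ge0$. Section F realizes every such value.

Finally, suppose the pair graph is strongly connected. Its one function $\lambda(t)$ is log-convex and symmetric about $\frac12$, so we may take $t_*=\frac12$. If $\lambda$ were constant, fact 1 would force $\xi=0$ on every cycle, which is Theorem 3(b). With infinitely many mixed states we therefore have $m_0=1$, $m_1=0$, $\theta=\frac12$, and $\nu=-1$. Thus $\kappa=-\frac12$. ∎

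## E. Even Process: Two Flat Bands

In the Even Process, state $A$ emits $0$ and stays, or emits $1$ and moves to $B$, each with probability $\frac12$. State $B$ emits $1$ and returns to $A$. On the pairs $(A,B)$ and $(B,A)$, with $\mathbf t=(t,1-t)$,
$$Q_{\mathbf t}=\begin{bmatrix}0&2^{-t}\\2^{t-1}&0\end{bmatrix},\qquad\langle\pi_{\mathbf t}|=\tfrac13\begin{bmatrix}2^t&2^{1-t}\end{bmatrix},\qquad|d_{\mathbf t}\rangle=(I-Q_{\mathbf t})|\mathbf 1\rangle.$$
The eigenvalues of $Q_{\mathbf t}$ are $\pm1/\sqrt2$ for every $t$, and $(I-Q_{\mathbf t})^{-1}=2(I+Q_{\mathbf t})$. Equations (A1) and (B1) give
$$2[\![a^tb^{1-t}]\!]=\phi(a+b)-\phi(a)-\phi(b).$$
Therefore
$$\mathbf E=\tfrac13[\![2^t+2^{1-t}]\!]=\ln3-\tfrac23\ln2,$$
$$\mathbf S=\mathbf T=\tfrac23[\![2^t+2^{1-t}+2]\!]=2\ln3.$$
These agree with the values in Ref. [1].

## F. Redrawn Coins: A Continuous Band and Every Exponent

Let $p,q>0$ with $p\ne q$ and $r=1-p-q>0$. State $+$ emits $0$ or $1$ with probabilities $p$ and $q$ and stays put. State $-$ does the same with $p$ and $q$ exchanged. From either state, each of the symbols $+$ and $-$ is emitted with probability $r/2$ and leads to the state it names.

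This two-state machine violates Theorem 3(b), so it has infinitely many mixed states. Here $Q_{\mathbf t}=\beta(\omega)I$, where
$$\beta(\omega)=2\sqrt{pq}\,\cos\big(\omega\ln(p/q)\big).$$
The band fills the interval $[-2\sqrt{pq},2\sqrt{pq}]$. Theorem 2 and Eq. (5) give
$$h_\mu(L)-h_\mu=\int_{-\infty}^\infty\frac{(p+q-\beta)\,\beta^{L-1}}{(1+4\omega^2)\cosh\pi\omega}\,d\omega,$$
$$\mathbf E=\int_{-\infty}^\infty\frac{p+q-\beta}{1-\beta}\,\frac{d\omega}{(1+4\omega^2)\cosh\pi\omega}.$$
By Theorem 4, $h_\mu(L)-h_\mu\asymp L^{-1/2}(2\sqrt{pq})^L$.

To obtain the other exponents, stack $m\ge1$ layers with states $(i,\pm)$, and now allow $p=q$. Layer $i$ has its own two loop symbols, with probabilities $(p,q)$ at $(i,+)$ and $(q,p)$ at $(i,-)$. For $i<m$, a further symbol particular to that layer has probability $r$ and moves $(i,\pm)$ to $(i+1,\pm)$. From layer $m$, the symbols $+$ and $-$ lead to $(1,+)$ and $(1,-)$. The current sign is emitted with probability $2r/3$ and the opposite sign with probability $r/3$.

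This machine is irreducible and unifilar, and its states are distinct. Up to swapping, its pair graph has one maximal chain. That chain has $m$ components, each with
$$\lambda_C(t)=p^tq^{1-t}+q^tp^{1-t}.$$
Take $t_*=\frac12$. If $p\ne q$, then $\theta=\frac12$ and $\kappa=m-\frac32$. If $p=q$, then $\theta=0$ and $\kappa=m-1$. Every value $-\frac12,0,\frac12,1,\dots$ thus occurs, for both $\mathcal H(L)$ and $h_\mu(L)-h_\mu$. This completes the proof of Theorem 4.
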